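\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Universality for Bernstein Normalizing Flows\\
using Cell Averages}
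\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov model with polynomial densities can propagate beliefs without
approximation, so its accuracy depends on which dynamics it can represent.
Amorese and Lahijanian introduced such a model, the \emph{Bernstein normalizing
flow}, and their main theorem states that it approximates every continuous
positive conditional density. Their argument invokes Bernstein's approximation
theorem and then rescales the coefficients to meet the constraints of the model,
which creates a second error to control. This paper gives a proof with no
rescaling of coefficients. We take each coefficient to be the \emph{average} of
a conditional density over a grid cell. The constraints then hold exactly at
every degree, and uniform convergence follows from one second-moment bound. No
approximation theorem is assumed, and arbitrary compact supports are covered.
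\end{abstract}

\section{Introduction}

Predicting the state of a stochastic system means integrating its transition
density against the current belief, once per time step. For nonlinear systems
these integrals rarely have a closed form. The \emph{Bernstein normalizing flow}
(BNF) of \citet{AL25} avoids this obstacle by making both densities polynomials.
To guarantee that the polynomials are densities, it requires their Bernstein
coefficients to be non-negative and to have a prescribed sum along one axis. The
main theorem of that work (its Theorem~1) asserts that the constrained model is
still a universal approximator.

The original argument treats approximation and feasibility one after the other.
It samples the target on a grid, which gives a good approximant with the wrong
coefficient sums, and then rescales the coefficients. One must then prove that
rescaling does not spoil the approximation. This suggests a question:
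\emph{can the coefficients be chosen so that there is nothing to repair?}

They can. The constraint says that each row of coefficients has mean one, and a
conditional density has mean one along the corresponding axis. If the
coefficients are the means of that density over equal cells, the first statement
is a consequence of the second. The same choice makes the polynomial an
expectation of the density at a sample mean, so convergence is the law of large
numbers.

This work contributes (i) a proof of the universality theorem in which the
explicit approximant is already a feasible BNF, and (ii) a short reduction from
arbitrary compact supports, which the theorem allows, to the unit box, which is
the case that the original argument addresses.

\subsubsection*{Related Work}

The only earlier proof of the theorem that we know of is in the appendix of
\citet{AL25}. We keep its use of the chain rule, which goes back to the
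triangular transformation of \citet{Ros52}, and compare the two arguments in
Section~\ref{sec:eval}. Later work by the same authors \citep{AL26} develops a
different model, based on sums of squares.

Approximation results are also available for flows built from monotone
polynomials \citep{JSY19}, for Bernstein-type flows \citep{RFKB21}, and for
Bernstein quantile generators \citep{WSY26}. These works approximate the
transport map and let a neural network supply the dependence on the conditioning
variables. Their densities are not polynomials, so they do not give the theorem
considered here.

Our tools are classical. Bernstein polynomials with cell averages as
coefficients, and their convergence, are due to \citet{Kan30}. Representing them
through a binomial variable plus a uniform one is a standard device in the
probabilistic study of such operators, as in the work of Adell and de la Cal.
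The convergence argument that we reproduce is that of \citet{Ber12}, with the
quadratic majorant used by \citet{Kor60}. Cell masses serve as Bernstein
coefficients in density estimation \citep{Vit75}. The closest precedent for
their role here is the Bernstein copula \citep{LMT98,SS04}, where they preserve
uniform marginals exactly. What we add is the observation that this device,
applied to each factor of the chain rule, lands exactly in the feasible set of
the BNF.

\paragraph{Notation}
We write $U=[0,1]^n$ for the closed unit box and
$\bu_{\le i}=(u_1,\dots,u_i)$. Inequalities between multi-indices are
componentwise, $\one=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Target
densities are called $p$, model densities $q$, and polynomial factors $\pi$.

\section{Problem Formulation}

Let the state space $X$ be $\R^n$ or a closed bounded box, and let
$\cX,\cY\subseteq X$ be compact. Denote by $\cP$ the probability densities that
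are continuous and positive on $\cX$ and zero elsewhere. A \emph{target} is a
conditional density $p(\bx\mid\by)$ that is continuous on $\cX\times\cY$ and
satisfies $p(\cdot\mid\by)\in\cP$ for each $\by\in\cY$.

\citet{AL25} measure error by an arbitrary probability divergence. They require
a divergence to have a quadratic expansion when its arguments are close, and
they use this to exchange divergence for uniform distance. We isolate the
property on which that exchange rests.

\begin{definition}[Continuous Divergence]\label{def:div}
A divergence $\cD\ge0$ is \emph{continuous} if $\cD(p\,\|\,q_k)\to0$ whenever
$p\in\cP$ and densities $q_k$ converge to $p$ uniformly on $\cX$. It is
\emph{jointly continuous} if $\cD(p_k\,\|\,q_k)\to0$ whenever, in addition,
$p_k\in\cP$ converge to $p$ uniformly on $\cX$.
\end{definition}

A local quadratic bound $\cD(p\,\|\,q)\le C\sup_{\cX}|p-q|^2$ gives continuity,
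and it gives joint continuity if it is locally uniform in $p$.
Appendix~\ref{app:div} checks the usual divergences and shows that the theorem
is false if continuity is dropped altogether.

\begin{definition}[Universal Conditional Approximator]\label{def:univ}
A family of conditional densities is \emph{universal} if, for every target $p$
and every continuous divergence $\cD$, it contains a sequence $q_k$ such that
\begin{equation}\label{eq:goal}
  \cD\big(p(\cdot\mid\by)\,\|\,q_k(\cdot\mid\by)\big)\longrightarrow0
  \qquad\text{for all }\by\in\cY .
\end{equation}
\end{definition}

\subsubsection*{Challenges}
Density of the polynomials among continuous functions is not enough for this
purpose. The coefficients must be non-negative, and each factor of the model
must integrate to exactly one for every value of its conditioning variables.
Dividing a factor by its integral is not an option, because the quotient is in
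general not a polynomial in those variables.

\begin{problem}\label{prob}
Given a target $p$, exhibit conditional BNFs $q_k$ that satisfy the coefficient
constraints exactly and achieve \eqref{eq:goal}.
\end{problem}

\subsubsection*{Approach Overview}
We split the target into one-dimensional conditional densities and replace each
by the Bernstein polynomial of its cell averages. Section~\ref{sec:main} gives
the construction and the statements. The proofs are in the Appendix.

\section{Preliminaries}

\subsubsection*{Bernstein Polynomials}
The Bernstein basis of degree $\bd$ on $[0,1]^m$ consists of
\[
  \phi_{\bj}^{\bd}(\bz)=\prod_{l=1}^m\binom{d_l}{j_l}z_l^{j_l}(1-z_l)^{d_l-j_l},
  \qquad \mathbf{0}\le\bj\le\bd .
\]
Thus $\phi_{\bj}^{\bd}(\bz)$ is the probability that independent
$\mathrm{Binomial}(d_l,z_l)$ variables take the values $j_l$. In particular, the
basis functions are non-negative and sum to one.

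\subsubsection*{Bernstein Normalizing Flow}
A \emph{conditional BNF of degree $d$} is a function on $U\times U$ of the form
\begin{equation}\label{eq:bnf}
  q(\bu\mid\bw)=\prod_{i=1}^n\pi_i(\bu_{\le i},\bw),
\end{equation}
where $\pi_i$ is expanded in the Bernstein basis of degree $d-1$ in $u_i$ and
degree $d$ in each of its other variables, with coefficients
satisfying\footnote{One sentence of \citet{AL25} gives this sum as $d-1$. Their
training constraint and their proof use $d$, which is the value that yields unit
mass.}
\begin{equation}\label{eq:feas}
  b^i_{\bj}\ge0,
  \qquad
  \sum_{j_i=0}^{d-1}b^i_{\bj}=d
  \quad\text{for every choice of the other indices.}
\end{equation}
Since $\int_0^1\phi_j^{d-1}(t)\,dt=1/d$, these constraints give
$\int_0^1\pi_i\,du_i=1$. Hence $q(\cdot\mid\bw)$ is a density. It is the
Jacobian determinant of the triangular flow
$h_i=\int_0^{u_i}\pi_i(\bu_{\le i-1},t,\bw)\,dt$. The original model also allows
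unequal degrees and several layers, neither of which we need.

The model is carried to $X$ by a coordinatewise increasing diffeomorphism
$\Omega$, which maps $X$ onto $(0,1)^n$ if $X=\R^n$ and onto $U$ if $X$ is a
box. We keep the letter $q$ for the resulting density,
\begin{equation}\label{eq:omega}
  q(\bx\mid\by)=q\big(\Omega(\bx)\mid\Omega(\by)\big)\,J(\bx),
\end{equation}
where $J$ is the Jacobian determinant of $\Omega$, a continuous positive
function. Throughout, $\Omega$ is fixed and arbitrary.

\section{Polynomial Distribution Approximation}\label{sec:main}

\subsection{Averaging over Cells}
Let $f$ be continuous on $[0,1]^m$, and cut the $l$-th axis into $N_l$ equal
intervals. This gives the cells $C_{\bj}=\prod_l[j_l/N_l,(j_l+1)/N_l]$ for
$\mathbf{0}\le\bj\le\bN-\one$. The Kantorovich polynomial of $f$ is
\begin{equation}\label{eq:kant}
  \pi(\bz)=\sum_{\bj}b_{\bj}\,\phi_{\bj}^{\bN-\one}(\bz),
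  \qquad b_{\bj}=\text{the mean of $f$ over }C_{\bj}.
\end{equation}
This one choice of coefficients provides both feasibility and accuracy.

\begin{lemma}[Cell Averages]\label{lem:cell}
The polynomial \eqref{eq:kant} has the following properties.
\begin{enumerate}
\item[(a)] If $f>0$ and $\int_0^1f\,dz_i\equiv1$, then all $b_{\bj}>0$, and
$\sum_{j_i}b_{\bj}=N_i$ for every choice of the other indices.
\item[(b)] $\pi\to f$ uniformly as $\min_lN_l\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{Filling the Unit Box}
Call a conditional density \emph{full} if it is continuous and positive on all
of $U\times U$. For full targets, Lemma~\ref{lem:cell} is all that we need. The
next lemma serves only to handle smaller supports.

\begin{lemma}[Extension]\label{lem:ext}
Let $S,T\subseteq U$ be compact, and let $p$ be continuous and positive on
$S\times T$, with $\int_Sp(\bu\mid\bw)\,d\bu=1$ for all $\bw\in T$. Then $p$ is
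a uniform limit on $S\times T$ of full conditional densities.
\end{lemma}

\subsection{Conditional Density Approximation}
Applying \eqref{eq:kant} to each factor $p(u_i\mid\bu_{\le i-1},\bw)$ of a full
density solves Problem~\ref{prob}. The result is Theorem~1 of \citet{AL25}, with
the mode of convergence made explicit.

\begin{theorem}\label{thm:main}
For every target $p$ there are conditional BNFs $q_k$, with strictly positive
coefficients, such that
\begin{equation}\label{eq:unif}
  \sup_{\bx\in\cX,\ \by\in\cY}\big|q_k(\bx\mid\by)-p(\bx\mid\by)\big|
  \longrightarrow0 .
\end{equation}
This one sequence satisfies \eqref{eq:goal} for every continuous divergence, so
conditional BNFs are universal. For jointly continuous divergences,
\eqref{eq:goal} holds uniformly in $\by\in\cY$.
\end{theorem}

\begin{remark}[Initial Beliefs]
Deleting $\bw$ from the proof shows that unconditional BNFs approximate every
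$p\in\cP$. In particular, if the model may be chosen separately for each $\by$,
no continuity of the target in $\by$ is needed.
\end{remark}

\begin{remark}[Belief Propagation]
The approximants are ordinary BNFs, so they propagate beliefs exactly, for the
reason given by \citet{AL25}. Write
$q(\bu\mid\bw)=\sum_{\bj}\phi_{\bj}^{\bd'}(\bu)\,a_{\bj}(\bw)$ with polynomials
$a_{\bj}$. One step sends a polynomial belief $\beta$ to
$\sum_{\bj}\phi_{\bj}^{\bd'}(\bu)\int_Ua_{\bj}\beta$, whose degree is at most
$\bd'$ whatever the degree of $\beta$.
\end{remark}

\section{Evaluation}\label{sec:eval}

We compare the two proofs on full targets, where both begin by writing the
target as a product of one-dimensional conditional densities $p_i$.

\paragraph{Grid Values}
The original argument takes the values of $p_i$ on a grid as coefficients and
cites Bernstein's proof of the Weierstrass theorem for a uniform error
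$\delta^\star$. It then multiplies the coefficients by a tensor $A$ of row
normalizers, and it ends by taking $(\max A)\,\delta^\star$ as the new error.
That quantity is not a bound in general. For $p(u)=2-6u(1-u)$ and two
coefficients, the grid values are $(2,2)$, so $\delta^\star=3/2$ and $A=1/2$.
The rescaled polynomial is the constant $1$, and its error is $1>3/4$.

The gap can be closed with two more steps. A perturbation estimate bounds the
new error by $\delta^\star+\max|A-1|\cdot\max p_i$. A Riemann-sum estimate,
uniform over the conditioning variables, then shows that $\max|A-1|\to0$.

\paragraph{Cell Averages}
With \eqref{eq:kant}, the tensor $A$ is identically one, so the rescaling and
both of these estimates disappear. They are replaced by the identity in
Lemma~\ref{lem:cell}(a), whose proof takes three sentences. The only estimate
left is Lemma~\ref{lem:cell}(b). It takes the place of the cited Bernstein
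theorem and is proved below in full.

\section{Conclusion}
The normalization constraint of a BNF is the normalization of a conditional
density, averaged over grid cells. Taking cell averages as coefficients
therefore gives a valid model at every degree, and universality reduces to the
chain rule and the concentration of a sample mean.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cell}}
\begin{proof}
(a) Means of a positive function are positive. The $N_i$ cells obtained by
varying $j_i$ have equal volume and tile a box that spans the whole $i$-th axis.
By Fubini's theorem $f$ has mean $1$ over that box, so the $N_i$ cell means sum
to $N_i$.

(b) Fix $\bz$. For each $l$, let $Z_l=\frac1{N_l}\sum_{s=1}^{N_l}\xi_{l,s}$,
where $\xi_{l,1}$ is uniform on $[0,1]$, the other $N_l-1$ terms are
$\mathrm{Bernoulli}(z_l)$, and all the variables are independent. The vector of
Bernoulli totals equals $\bj$ with probability $\phi_{\bj}^{\bN-\one}(\bz)$.
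Given this event, $\bZ$ is uniform on $C_{\bj}$. Therefore
\[
  \pi(\bz)=\E f(\bZ).
\]
Every cross term in the expansion of $\big(\sum_s(\xi_{l,s}-z_l)\big)^2$
contains a centered Bernoulli factor and so has mean zero. Hence
\[
  \E(Z_l-z_l)^2=\frac1{N_l^2}\sum_s\E(\xi_{l,s}-z_l)^2\le\frac1{N_l}.
\]
Given $\epsilon>0$, choose $\rho>0$ such that $f$ varies by at most $\epsilon$
between points at distance at most $\rho$, and put $M=2\max|f|/\rho^2$. Then
$|f(\bZ)-f(\bz)|\le\epsilon+M\|\bZ-\bz\|^2$. Taking expectations,
\[
  |\pi(\bz)-f(\bz)|\le\epsilon+M\sum_{l=1}^m\frac1{N_l},
\]
and $M$ depends on neither $\bz$ nor $\bN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ext}}
\begin{proof}
Tietze's theorem states that a continuous map from a closed subset of a metric
space into an interval $[a,b]$ extends to a continuous map from the whole space
into $[a,b]$. So $p$ has a continuous positive extension $r$ to $U\times U$. Put
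\[
  r_k(\bu,\bw)=r(\bu,\bw)\,e^{-k\dist(\bu,S)},
  \qquad c_k(\bw)=\int_Ur_k(\bu,\bw)\,d\bu .
\]
Then $r_k/c_k$ is a full conditional density, and it equals $p/c_k$ on
$S\times T$. For all $\bw\in T$,
\[
  0\le c_k(\bw)-1\le(\max r)\int_{U\setminus S}e^{-k\dist(\bu,S)}\,d\bu .
\]
Since $S$ is closed, the right side tends to $0$ by dominated convergence. Thus
$p/c_k\to p$ uniformly on $S\times T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Full densities.} Let $p$ be full, and define
\[
  m_i(\bu_{\le i},\bw)=\int_{[0,1]^{n-i}}p(\bu\mid\bw)\,du_{i+1}\cdots du_n,
  \qquad p_i=\frac{m_i}{m_{i-1}},
\]
so that $m_0=1$ and $m_n=p$. Each $p_i$ is continuous and positive,
$\int_0^1p_i\,du_i=1$, and $p=p_1\cdots p_n$. Let $\pi_i$ be the polynomial
\eqref{eq:kant} of $p_i$, with $d$ intervals along $u_i$ and $d+1$ along each
other variable. By Lemma~\ref{lem:cell}(a), its coefficients are positive and
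satisfy \eqref{eq:feas}, so $\pi_1\cdots\pi_n$ is a conditional BNF of degree
$d$. By Lemma~\ref{lem:cell}(b), each $\pi_i$ converges uniformly to the bounded
function $p_i$ as $d\to\infty$. Hence $\pi_1\cdots\pi_n\to p$ uniformly on
$U\times U$.

\emph{General targets.} In the coordinates $\bu=\Omega(\bx)$ and
$\bw=\Omega(\by)$, the density $p(\bx\mid\by)/J(\bx)$ satisfies the hypotheses
of Lemma~\ref{lem:ext} with $S=\Omega(\cX)$ and $T=\Omega(\cY)$. It is therefore
a uniform limit on $S\times T$ of full densities. By the first part, choose a
BNF $q_k$ within $1/k$ of the $k$-th of them on $U\times U$. Since $J$ is
bounded on $\cX$, \eqref{eq:omega} gives \eqref{eq:unif}.

\emph{Divergences.} For continuous $\cD$, \eqref{eq:unif} implies
\eqref{eq:goal} by definition. Suppose that $\cD$ is jointly continuous and that
\eqref{eq:goal} is not uniform. By compactness, along a subsequence there are
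points $\by_k\to\by$ in $\cY$ at which the divergence stays above some
$\epsilon>0$. But $p(\cdot\mid\by_k)$ and $q_k(\cdot\mid\by_k)$ both converge to
$p(\cdot\mid\by)$ uniformly on $\cX$, by uniform continuity of $p$ and
\eqref{eq:unif}. This contradicts joint continuity.
\end{proof}

\subsection{Choosing the Divergence}\label{app:div}
This subsection explains the scope of Definition~\ref{def:div}. The proofs above
do not use it.

\paragraph{Standard Divergences}
For $p\in\cP$ and a density $q$, put $\eta=\sup_{\cX}|q/p-1|$. Along the
sequences of Definition~\ref{def:div} we have $\eta\to0$, because the limiting
density is bounded away from zero on $\cX$. For $\eta<1$, the mass $\mu$ of $q$
outside $\cX$ is at most $\eta$, the total variation distance is at most $\eta$,
and $\mathrm{KL}(p\,\|\,q)\le-\log(1-\eta)$. More generally, let $\psi$ be
convex on $(0,\infty)$ with $\psi(1)=0$. Since $\psi$ is continuous at $1$, the
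associated $f$-divergence
\[
  \int_{\cX}q\,\psi(p/q)\,d\bx+\psi(0^+)\,\mu
\]
is jointly continuous whenever $\psi(0^+)<\infty$. If $\cX=X$, the last term is
absent and every $\psi$ qualifies. In the remaining case, $\cX\ne X$ and
$\psi(0^+)=\infty$, the divergence is infinite for every BNF, because a BNF is
positive on the interior of $X$. So Theorem~\ref{thm:main} covers every
$f$-divergence for which approximation is possible.

The construction also controls the model off the support. In unit-box
coordinates, $q_k\le(\max r)\,e^{-k\dist(\bu,S)}+1/k$ for $\bw\in T$. Hence
$q_k(\cdot\mid\bw)$ converges to the transformed target in $L^s(U)$ for every
$1\le s<\infty$, uniformly in $\bw\in T$.

\paragraph{Necessity of Continuity}
Take $\cX=X=[0,1]$, let $\Omega$ be the identity, and let $p\in\cP$ not be a
polynomial. By extending a vector space basis, choose a linear functional $\ell$
on $C[0,1]$ that vanishes on polynomials and has $\ell(p)=1$. Then
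\[
  \cD(p'\,\|\,q)=\int_0^1(p'-q)^2\,du+\big(\ell(p'-q)\big)^2
\]
is a positive definite quadratic form in $p'-q$, yet $\cD(p\,\|\,q)\ge1$ for
every BNF $q$. A purely formal quadratic expansion is therefore not enough. Any
correct reading of the theorem must include some continuity of the divergence.

\end{document}
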